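# Exact step sizes for inverse-strongly accretive operators in real $L^p$ spaces and a composite extragradient implicit rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a real $L^p$ space of dimension at least two, where $1<p<\infty$, and let $q=\min\{p,2\}$. The composite extragradient implicit rule of Ceng and Shang takes forward steps with $\nu$-inverse-strongly accretive operators of order $q$. These steps obey the classical bound $(q\nu/\kappa_q)^{1/(q-1)}$, where $\kappa_q$ is the smoothness constant. We find the constant $\Lambda_p$ for which the projected forward step is nonexpansive, for all such operators on all closed convex sunny nonexpansive retracts, exactly when the step is at most $\Lambda_p\nu^{1/(q-1)}$. Under its other hypotheses, the rule converges strongly throughout this range. If either step size of its system of variational inequalities is larger, there are linear data for which its iterates are unbounded. The classical bound is optimal if and only if $p\ge p_0$, for a number $p_0\in(1,2)$ that is numerically about $1.88$. For $1<p<2$ we have $3/2<\Lambda_p<2$. As $p\to1$, the exact constant tends to $2$, whereas the classical one tends to $0$ exponentially in $1/(p-1)$.

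**MSC:** 47H06; 47H09; 47J25; 46E30

**Keywords:** Inverse-strongly accretive operator; Sharp step size; Implicit rule; System of variational inequalities; $W$-mappings; Convex envelope

## 1 Introduction

In this paper $X$ is a real space $L^p$ over an arbitrary measure space, with $1<p<\infty$ and $\dim X\ge2$. We put
$$q=\min\{p,2\},\qquad r=\frac1{q-1},\qquad q'=\frac q{q-1}=r+1 .$$
The normalized duality mapping is $J$, and $J_qx=\|x\|^{q-2}Jx$. The set $C\subset X$ is nonempty, closed and convex, and it is the range of a sunny nonexpansive retraction $\Pi_C$ defined on $X$. A mapping $A:C\to X$ is *$\nu$-inverse-strongly accretive of order $q$*, where $\nu>0$, if
$$\langle Ax-Ay,J_q(x-y)\rangle\ge\nu\|Ax-Ay\|^q,\quad\forall x,y\in C .$$

For two such mappings $A_1,A_2$ and for $\mu_1,\mu_2>0$, consider the system
$$\begin{cases}\langle x^*-y^*+\mu_1A_1y^*,J(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle y^*-x^*+\mu_2A_2x^*,J(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}$$
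Its solutions correspond to the fixed points of $G=\Pi_C(I-\mu_1A_1)\Pi_C(I-\mu_2A_2)$. Ceng and Shang [1] solve a hierarchical variational inequality constrained by (1.1), by an inclusion $0\in Ax+Bx$, and by the fixed point sets of countably many nonexpansive mappings. Their rule is
$$\begin{cases}y_n=\beta_nx_n+\gamma_n\Pi_C(I-\sigma_nF)\big(t_nx_n+(1-t_n)W_nGy_n\big)+\alpha_nf(y_n),\\ x_{n+1}=\delta_nx_n+(1-\delta_n)J^B_{\lambda_n}(y_n-\lambda_nAy_n),\end{cases}\tag{1.2}$$
with notation recalled in Sects. 2 and 3. Let $\kappa_q$ be the least constant in Xu's inequality [2]
$$\|x+y\|^q\le\|x\|^q+q\langle y,J_qx\rangle+\kappa_q\|y\|^q .\tag{1.3}$$
The convergence theorem of [1] requires each of $\mu_1,\mu_2,\lambda_n$ to lie below $\Lambda_p^0\nu^r$, where $\nu$ is the constant of the corresponding operator and
$$\Lambda^0_p:=(q/\kappa_q)^r .$$

This restriction is the standard one. For $q=2$ the argument behind it appears in Aoyama, Iiduka and Takahashi [3]. For general $q$ see López et al. [4] and Song and Ceng [5], and for the version for strict pseudocontractions see Sipoş [6]. The argument applies (1.3) to one pair of points at a time. In Hilbert space it gives the optimal value $2\nu$. Davydov et al. [7] use Jacobians to obtain nonexpansive forward steps for Lipschitz accretive mappings in weighted $\ell_1$ and $\ell_\infty$ norms on $\mathbb R^n$. To our knowledge, the optimal step in $L^p$, $1<p<\infty$, $p\ne2$, has not been determined.

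We determine it for every $p$. For $p\ge2$ put $\Lambda_p=2/(p-1)$, which equals $\Lambda_p^0$. For $p=q<2$ put
$$\varphi(s)=|s|^{q-1}\operatorname{sgn}s,\qquad D(s)=\frac{|s|^q}{q}-s+\frac1{q'},\qquad h(s)=\frac{q^{-r}}{q'}\,|\varphi(s)-1|^{q'},$$
let $\hat h$ be the greatest convex minorant of $h$ on $\mathbb R$, and define
$$\Lambda_q=\inf_{s\ne1}\frac{D(s)}{\hat h(s)} .\tag{1.4}$$
With $h$ in place of $\hat h$, this formula gives the classical constant $\Lambda_q^0$.

Theorem 3.1 evaluates (1.4) and shows that the two constants separate at a single exponent $p_0$. Theorem 3.2 shows that $\Lambda_p\nu^r$ is the exact threshold for nonexpansiveness of projected forward steps. Theorem 3.3 shows that it is also the exact threshold for $\mu_1,\mu_2$ in the convergence theorem for (1.2). This last point uses the composition $W_nG$ in the rule, which allows one expanding step to be repeated indefinitely. The following rounded values illustrate the results and are not used in the proofs.

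| $p$ | 1.1 | 1.25 | 1.5 | 1.75 | 2 | 3 |
|---|---|---|---|---|---|---|
| classical $\Lambda_p^0$ | 0.011 | 0.45 | 1.32 | 1.77 | 2 | 1 |
| exact $\Lambda_p$ | 1.9995 | 1.95 | 1.79 | 1.81 | 2 | 1 |

To enlarge the step, we join two points by a fine zigzag and use inverse-strong accretivity on every edge. That zigzags convexify an integrand is a classical idea from the calculus of variations [8]. A triangular linear operator, built from a supporting line of $h$, then shows that no further gain is possible.

## 2 Preliminaries

For an $m$-accretive operator $B$ with domain contained in $C$, the resolvent $J^B_\lambda=(I+\lambda B)^{-1}$ maps $X$ into $C$. Both $Q=J^B_\lambda$ and $Q=\Pi_C$ satisfy
$$\|Qx-Qy\|^2\le\langle x-y,J(Qx-Qy)\rangle,\quad\forall x,y\in X.\tag{2.1}$$
For the resolvent this is the accretivity of $B$, and for the retraction see [1, Lemma 2.2]. We write $T_\lambda=J^B_\lambda(I-\lambda A)$, so that $\operatorname{Fix}(T_\lambda)=(A+B)^{-1}0$. For $0<\lambda\le\mu$, the resolvent identity gives $T_\mu x=J^B_\lambda\big(x-\lambda Ax+(1-\lambda/\mu)(T_\mu x-x)\big)$. Hence, as in [4],
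$$\|x-T_\lambda x\|\le2\|x-T_\mu x\| .\tag{2.2}$$

A mapping $F:C\to X$ is $\eta$-strongly accretive and $\xi$-strictly pseudocontractive, where $\eta,\xi\in(0,1)$, if for all $x,y\in C$
$$\eta\|x-y\|^2\le\langle Fx-Fy,J(x-y)\rangle\le\|x-y\|^2-\xi\|x-y-(Fx-Fy)\|^2 .$$
If $\eta+\xi\ge1$, these inequalities make $I-F$ nonexpansive, and therefore also $I-\sigma F$ for $\sigma\in[0,1]$.

Let $S_n:C\to C$, $n\ge0$, be nonexpansive, and let $\zeta_n>0$ with $\sup_n\zeta_n<1$. The associated $W$-mappings are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\zeta_kS_kU_{n,k+1}+(1-\zeta_k)I\quad(k=n,\dots,0),\qquad W_n=U_{n,0}.$$

We use the following known results.

**Lemma 2.1** ([2]) *Inequality* (1.3) *holds in $X$, and $\kappa_2=p-1$ if $p\ge2$. For every ball of $X$ centered at $0$, there is a continuous strictly increasing function $\omega$ with $\omega(0)=0$ such that*
$$\|\alpha x+\beta y+\gamma z\|^2\le\alpha\|x\|^2+\beta\|y\|^2+\gamma\|z\|^2-\beta\gamma\,\omega(\|y-z\|)$$
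*for all $x,y,z$ in the ball and all $\alpha,\beta,\gamma\ge0$ with sum $1$.*

**Lemma 2.2** ([9–12]) *If a closed subspace $Y$ of $X$ is the range of a nonexpansive retraction of $X$, then it is the range of a linear projection of norm at most one. The range of such a projection is linearly isometric to an $L^p$ space.*

**Lemma 2.3** ([13, 14]) *If $\bigcap_n\operatorname{Fix}(S_n)\neq\emptyset$, then the nonexpansive mappings $W_n$ converge, uniformly on bounded sets, to a nonexpansive mapping $W$ with $\operatorname{Fix}(W)=\bigcap_n\operatorname{Fix}(S_n)$.*

**Lemma 2.4** ([15, Sect. 4]; see also [1, Step 5]) *Let $\Gamma:C\to C$ be nonexpansive with a fixed point, and let $f:C\to C$ be a contraction. There is a unique $x^*\in\operatorname{Fix}(\Gamma)$ such that $\langle(I-f)x^*,J(x^*-x)\rangle\le0$ for all $x\in\operatorname{Fix}(\Gamma)$. Every bounded sequence $\{y_k\}\subset C$ with $y_k-\Gamma y_k\to0$ satisfies $\limsup_k\langle f(x^*)-x^*,J(y_k-x^*)\rangle\le0$.*

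**Lemma 2.5** ([16]) *Let $a_n\ge0$ and $a_{n+1}\le(1-\theta_n)a_n+\theta_n\varepsilon_n$, where $\theta_n\in(0,1)$ and $\sum_n\theta_n=\infty$. Suppose that $\limsup_k\varepsilon_{n_k}\le0$ for every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

## 3 Step sizes and convergence criteria

We begin with the constant itself.

**Theorem 3.1** *Let $1<p=q<2$.*

(i) *There are $c>0$, $d\in(0,1)$ and $s_1\ne1$ such that the affine function $\ell(z)=c/q'-dz$ satisfies*
$$\ell\le h\ \text{ on }\mathbb R,\qquad \Lambda_q\,\ell(s_1)=D(s_1)>0 .\tag{3.1}$$
*Moreover, $\Lambda_q$ is the unique positive root of $|1-\lambda d|^{q'}+\lambda c=1$.*

(ii) *We have $\max\{3/2,\ 2-(r+2)2^{-r}\}<\Lambda_q<2$ and $\Lambda^0_q<e\,r\,2^{1-r}$.*

(iii) *There is $p_0\in(3/2,2)$ such that $\Lambda_q=\Lambda_q^0$ for $p_0\le q<2$, and $\Lambda_q>\Lambda_q^0$ for $1<q<p_0$. In the latter case one can take*
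$$\begin{aligned}rq^rd&=(1+\tau)^r\tau^{1-r}=(1-\rho)^r\rho^{1-r},\\ rq^rc&=(1+\tau)^r(r-\tau)=(1-\rho)^r(r+\rho),\end{aligned}\tag{3.2}$$
*where the two equalities on the right determine $\tau\in(r-1,r)$ and $\rho\in(0,1)$ uniquely.*

*Proof* Note that $r>1$, $q=1+1/r$ and $2<q^r<e$. The proof has four steps.

*Step 1.* We describe $\hat h$.

For $s<1$, $s\neq0$, put $\rho=\varphi(s)$. The tangent to $h$ at $s$ is $\ell_s(z)=c(s)/q'-d(s)z$, where
$$d(s)=\frac{q^{-r}}r(1-\rho)^r|\rho|^{1-r},\qquad c(s)=q^{-r}(1-\rho)^r\Big(1+\frac\rho r\Big).\tag{3.3}$$
On $(0,1)$, the function $d(s)=-h'(s)$ decreases strictly from $\infty$ to $0$. For $s>1$, the derivative $h'(s)=q^{-r}\varphi(s)(1-1/\varphi(s))^r/r$ increases strictly from $0$. For $s=-\tau^r<0$, the logarithmic derivative of $d(s)$ with respect to $\tau$ is $(\tau-r+1)/(\tau(1+\tau))$. Thus $h$ is strictly convex on $(-\infty,-(r-1)^r]$ and on $[0,\infty)$, and strictly concave in between.

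For $s=-\tau^r$ put
$$m(\tau)=\min_{z\ge0}\big(h(z)-\ell_s(z)\big).$$
The minimum is attained at the unique $z\in(0,1)$ with $d(z)=d(s)$, and $m$ is continuous. If $\tau\le r-1$, concavity gives $h(0)<\ell_s(0)$, so $m(\tau)<0$. For $\tau\ge r-1$, convexity shows that $\ell_s(z)$ decreases strictly with $\tau$ for each $z\ge0$, so $m$ increases strictly there. At $\tau=r$ we have $\ell_s(z)=-z$, so $m(r)>0$. Hence $m$ has a unique zero $\tau_*$, which lies in $(r-1,r)$, and
$$m(\tau)\ge0\iff\tau\ge\tau_* .\tag{3.4}$$

Put $a=-\tau_*^r$, and let $b\in(0,1)$ be the second point of contact of $\ell_a$ with $h$. The convexity pattern of $h$ gives $\ell_a<h$ on $(a,b)$. Replacing $h$ by its chord $\ell_a$ on $[a,b]$ produces a convex function. Therefore
$$\hat h=\ell_a\ \text{ on }[a,b],\qquad\hat h=h\ \text{ elsewhere}.\tag{3.5}$$

If $\tau_*\le\tau<r$ and $s=-\tau^r$, then $\ell_s$ is tangent to $\hat h$, and
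$$\ell_s\le\hat h\le h,\qquad 0<c(s)\le q^{-r}<d(s)<1 .\tag{3.6}$$
Here $c(s)\le q^{-r}$ follows from $\ell_s(0)\le h(0)$, and $d(s)>q^{-r}$ follows from $(1+\tau)^r>r\tau^{r-1}$. Finally, $d(s)$ increases to $1$ as $\tau$ increases from $r-1$ to $r$.

*Step 2.* We show that $\Lambda_q^0$ is the minimum of $R=D/h$ on $\mathbb R\setminus\{1\}$.

Inequality (1.3) holds in $L^q$ with a constant $\kappa$ if and only if it holds in $\mathbb R$ with that constant. The scalar inequality reads
$$\frac{|y|^q}q-\varphi(s)y+\frac{|s|^q}{q'}\le\frac\kappa q|y-s|^q,\quad\forall s,y\in\mathbb R .$$
Taking Legendre transforms in $y$ gives the equivalent inequality
$$\frac{|s|^q}q-sw+\frac{|w|^{q'}}{q'}\ge\frac{\kappa^{-r}}{q'}|w-\varphi(s)|^{q'},\quad\forall s,w\in\mathbb R .$$
By homogeneity it suffices to take $w=1$, and the inequality becomes $D\ge(q/\kappa)^rh$. Thus $\Lambda^0_q=\inf R$.

For $s\ne0,1$, differentiation gives
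$$\frac{R'(s)}{R(s)}=\frac{1-(2-q)\varphi(s)-(q-1)|s|^{q-2}}{D(s)(\varphi(s)-1)} .$$
For $s>0$, $s\ne1$, the numerator is negative by the weighted arithmetic-geometric mean inequality. For $s<0$ it increases strictly with $|s|$. It vanishes at $s_0=-\tau_0^r$, where $\tau_0\in(0,1)$ is defined by
$$r\tau_0^{r-1}+(r-1)\tau_0^r=1 .\tag{3.7}$$
So $R$ decreases strictly on $(-\infty,s_0]$, increases strictly on $[s_0,1)$, and decreases on $(1,\infty)$. Its limit at both $\pm\infty$ is $rq^r$. Hence $s_0$ is its only minimizer. The equation $R'(s_0)=0$ gives $qD(s_0)=(1+\tau_0)^2\tau_0^{r-1}$, and so
$$\Lambda_q^0=R(s_0)=rq^r\Big(\frac{\tau_0}{1+\tau_0}\Big)^{r-1}<e\,r\,2^{1-r}.$$

*Step 3.* We prove (i) and complete (ii).

Suppose that $\tau_0\ge\tau_*$. Then $\hat h(s_0)=h(s_0)$, so $\Lambda_q=\Lambda_q^0$. Take $\ell=\ell_{s_0}$ and $s_1=s_0$.

Suppose that $\tau_0<\tau_*$. Then $a<s_0<b$. By Step 2, $R\ge\min\{R(a),R(b)\}$ outside $[a,b]$, so the infimum in (1.4) is attained at some $s_1\in[a,b]$. Since $s_0$ is the only minimizer of $R$ and $\hat h(s_0)<h(s_0)$, we get $\Lambda_q>\Lambda_q^0$. Take $\ell=\ell_a$. By Step 1, its coefficients are given by (3.2).

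In both cases (3.1) and (3.6) hold, and $\Lambda_q\ell\le D$. For $\lambda\ge0$,
$$\min_{z\in\mathbb R}\big(D(z)-\lambda\ell(z)\big)=\frac{1-\lambda c-|1-\lambda d|^{q'}}{q'} .\tag{3.8}$$
The right side is strictly concave in $\lambda$ and vanishes at $0$ and at $\Lambda_q$. This proves (i), and shows that (3.8) is nonnegative exactly when $\lambda\le\Lambda_q$.

Take $\lambda=2-c$. By (3.6), $\lambda\in(3/2,2)$ and $d\in(1/3,1)$, so $|1-\lambda d|<\lambda-1=1-c$. As $q'>2$,
$$|1-\lambda d|^{q'}+\lambda c\le(1-c)^2+(2-c)c=1 .$$
Thus $\Lambda_q\ge2-c>3/2$. The inequality $\ell(2^{-r})\le h(2^{-r})$ gives $c<(r+2)2^{-r}$, which yields the other lower bound.

The line $z\mapsto-z$ is tangent to $\hat h$ at the point $-r^r<a$, near which $\hat h$ is strictly convex. Since $r^r>1$, it follows that $\hat h(-1)>1$. Hence $\Lambda_q\le D(-1)/\hat h(-1)<2$.

*Step 4.* We prove (iii).

By Step 3 and (3.4), $\Lambda_q=\Lambda_q^0$ if and only if $m(\tau_0)\ge0$. We first check that $\tau_0$ increases strictly with $r$, while $u=\tau_0/r\in(0,1)$ decreases strictly. With $k=r-1$, equation (3.7) can be written in either of the forms
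$$\ln\tau_0+\frac{\ln(1+k(1+\tau_0))}k=0,\qquad \ln u+\Big(1+\frac1k\Big)\ln(1+k)+\frac{\ln(1+ku)}k=0 .$$
The first left side increases with $\tau_0$ and decreases with $k$, which proves the first claim. The second left side increases with $u$. Its derivative in $k$, multiplied by $k^2$, is
$$k-\ln(1+k)+\frac{ku}{1+ku}-\ln(1+ku)\ge r-\frac1r-2\ln r>0,$$
because $y/(1+y)-\ln(1+y)$ decreases for $y>0$. This proves the second claim.

For $z=\rho^r\in[0,1]$ and $s=-\tau^r$, formula (3.3) shows that $q'q^r(1+\tau)^{-r}(h(z)-\ell_s(z))$ equals
$$\Psi(r,\tau,\rho)=(1-\rho)\Big(\frac{1-\rho}{1+\tau}\Big)^r+\Big(1+\frac1r\Big)\rho\Big(\frac\rho\tau\Big)^{r-1}+\frac\tau r-1 .$$
Therefore $m(\tau_0)$ has the sign of the continuous function
$$\Phi(r)=\min_{0\le\rho\le1}\Psi(r,\tau_0(r),\rho).$$
The minimizer satisfies $(1-\rho)^r\rho^{1-r}=(1+\tau_0)^r\tau_0^{1-r}$, so $0<\rho<\tau_0$. Keep this $\rho$ fixed and increase $r$. By the two claims, each of the first three terms of $\Psi(r,\tau_0(r),\rho)$ decreases strictly. Thus $\Phi$ is strictly decreasing.

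At $r=2$ we have $\tau_0<1=r-1$, so $\Phi(2)<0$. As $r\downarrow1$, the two claims show that $\tau_0$ has a limit $\bar\tau>0$. Then $\Psi(r,\tau_0,\rho)$ converges uniformly on $[0,1]$ to $(\rho+\bar\tau)^2/(1+\bar\tau)>0$. So $\Phi$ has exactly one zero $r_0$, it lies in $(1,2)$, and (iii) holds with $p_0=1+1/r_0$. □

We can now determine the admissible forward steps.

**Theorem 3.2** *Let $X$ be a real $L^p$ space with $1<p<\infty$ and $\dim X\ge2$, and let $q=\min\{p,2\}$ and $\nu>0$.*

(i) *Let $C$ be a closed convex sunny nonexpansive retract of $X$, and let $A:C\to X$ be $\nu$-inverse-strongly accretive of order $q$. If $0<\lambda\le\Lambda_p\nu^r$, then $\Pi_C(I-\lambda A)$ is nonexpansive. So is $J^B_\lambda(I-\lambda A)$ for every $m$-accretive $B$ with domain contained in $C$.*

(ii) *If $\lambda>\Lambda_p\nu^r$, there is a bounded linear operator $A:X\to X$, $\nu$-inverse-strongly accretive of order $q$, with $\|I-\lambda A\|>1$.*

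*Proof* Replacing $A$ by $\nu^rA$ and $\lambda$ by $\lambda\nu^{-r}$, we may assume that $\nu=1$. In (i), $A$ is then $1$-Lipschitz. For $p\ge2$, (i) is the classical consequence of (1.3): with $x=u'-u$ and $v=Au'-Au$,
$$\|x-\lambda v\|^2\le\|x\|^2-\lambda\big(2-(p-1)\lambda\big)\|v\|^2 .$$
In Steps 1–4 we assume that $p=q<2$.

*Step 1.* We reduce (i) to the case where $\operatorname{span}(C-C)$ is dense.

After a translation, $0\in C$. Let $Y$ be the closed span of $C$. For $u\in C$ and $n\ge1$, the set $C_{u,n}=u+n(C-u)$ is a nonexpansive retract of $X$ containing $C$. These sets increase with $n$, and their union is the affine hull of $C$, which is $\operatorname{span}C$. They form a directed family. Indeed, for $u,u',x\in C$ and $u''=(u+u')/2$,
$$u+n(x-u)=u''+2n(x'-u''),\qquad x'=\frac x2+\frac u{4n}+\Big(\frac12-\frac1{4n}\Big)u'\in C .$$
The corresponding retractions fix $0$, so they are pointwise bounded. Their pointwise weak limit along an ultrafilter refining the order filter is a nonexpansive retraction of $X$ onto $Y$. By Lemma 2.2, there is a linear projection $P$ onto $Y$ with $\|P\|\le1$, and $Y$ is isometric to an $L^q$ space.

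For $y\in Y$, smoothness gives $P^*Jy=Jy$. Hence $\langle x-Px,Jy\rangle=0$ for all $x\in X$. It follows that $PA:C\to Y$ is $1$-inverse-strongly accretive of order $q$ in $Y$. It also follows from (2.1) that
$$Q(u-\lambda Au)=Q(u-\lambda PAu),\quad\forall u\in C,$$
for $Q=\Pi_C$ and for $Q=J_\lambda^B$. So it suffices to show that $I-\lambda PA$ is nonexpansive on $C$, and by convexity it suffices to take $\lambda=\Lambda_q$. In Steps 2 and 3 we write $X$ and $A$ for $Y$ and $PA$. Those steps do not use $\dim X\ge2$.

*Step 2.* Fix $w\in X^*$ and put $H(z)=q^{-r}\|J_qz-w\|^{q'}/q'$. We show that, if $u,u'\in C$ and $u'-u=\frac1N\sum_{i=1}^Nz_i$ with $z_i\in X$, then
$$\langle Au'-Au,w\rangle\ge-\frac1N\sum_{i=1}^NH(z_i).\tag{3.9}$$

Consider first a single edge from $x\in C$ to $x+\theta z\in C$, where $\theta>0$. The vector $v=(A(x+\theta z)-Ax)/\theta$ satisfies $\langle v,J_qz\rangle\ge\|v\|^q$. Thus
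$$\langle v,w\rangle\ge\|v\|^q-\|v\|\,\|J_qz-w\|\ge-H(z),\tag{3.10}$$
where the last inequality follows by minimizing over $\|v\|$.

Suppose that all $z_i$ lie in $\operatorname{span}(C-C)$. Choose a polytope $K\subset C$ containing $u,u'$ such that $\operatorname{span}(K-K)$ contains all $z_i$. Let $o$ be a point of its relative interior. For $0<\theta<1$, the segment from $u_\theta=o+\theta(u-o)$ to $u'_\theta=o+\theta(u'-o)$ is a compact subset of that relative interior.

Go from $u_\theta$ to $u'_\theta$ by repeating $n$ times the steps $\theta z_1/(nN),\dots,\theta z_N/(nN)$. For large $n$, every vertex of this path lies in $K$. Summing (3.10) over its edges gives
$$\langle Au'_\theta-Au_\theta,w\rangle\ge-\frac\theta N\sum_{i=1}^NH(z_i).$$
Letting $\theta\to1$ proves (3.9) in this case. In general, approximate $z_2,\dots,z_N$ from the dense subspace $\operatorname{span}(C-C)$, and adjust $z_1$ to preserve the mean. The continuity of $H$ then gives (3.9).

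*Step 3.* We complete the proof of (i).

Let $u,u'\in C$, and put
$$x=u'-u,\qquad v=Au'-Au,\qquad y=x-\Lambda_qv,\qquad w=J_qy=\varphi(y).$$
Then
$$H(z)=\int_{\{y\neq0\}}|y|^qh(z/y)+\frac{q^{-r}}{q'}\int_{\{y=0\}}|z|^q .$$
Let $a,b$ be as in (3.5). On the set $E=\{y\ne0,\ a<x/y<b\}$, write $x=(\theta a+(1-\theta)b)y$ with a measurable function $\theta:E\to(0,1)$. For $1\le i\le N$ define
$$z_i=\begin{cases}ay&\text{on }E\cap\{\theta\ge i/N\},\\ by&\text{on }E\cap\{\theta<i/N\},\\ x&\text{off }E.\end{cases}$$
All these functions are dominated by $|x|+(|a|+1)|y|$. As $N\to\infty$, dominated convergence shows that their mean $\bar z_N$ tends to $x$ in $X$. Together with (3.5), it also gives
$$\frac1N\sum_{i=1}^NH(z_i)\longrightarrow\mathcal I:=\int_{\{y\neq0\}}|y|^q\hat h(x/y)+\frac{q^{-r}}{q'}\int_{\{y=0\}}|x|^q .$$

Apply (3.9) to the vectors $z_i+x-\bar z_N$. Since $H$ is uniformly continuous on bounded sets, we obtain $-\langle v,w\rangle\le\mathcal I$. The inequalities $\Lambda_q\hat h\le D$ and $\Lambda_q<2<rq^r$ give
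$$\Lambda_q\mathcal I\le\frac{\|x\|^q}q-\langle x,w\rangle+\frac{\|y\|^q}{q'} .$$
Consequently,
$$\|y\|^q=\langle x,w\rangle-\Lambda_q\langle v,w\rangle\le\frac{\|x\|^q}q+\frac{\|y\|^q}{q'} .$$
Hence $\|y\|\le\|x\|$, which proves (i).

*Step 4.* We prove (ii) for $p<2$.

Take $c,d,\ell,s_1$ from Theorem 3.1(i). We claim that
$$g(z):=|dz-c|^q-\varphi(z)(dz-c)\le\frac cq,\quad\forall z\in\mathbb R .\tag{3.11}$$
Since $d<1$, we have $g\le0$ on $[c/d,\infty)$, and $g(z)\to-\infty$ as $z\to-\infty$. If (3.11) fails, then $g$ attains a maximum $M>c/q$ at a point $z$ with $v:=dz-c<0$. Also $z\ne0$, because $g'(0)=+\infty$.

Put $w=\varphi(z)-q\varphi(v)$. The equation $g'(z)=0$ says that $wd=-\varphi'(z)v$. As $z\varphi'(z)=(q-1)\varphi(z)$, we get
$$qM=-wv-(q-1)\varphi(z)v=-wv+wdz=wc .$$
Thus $w>1$. Put $s=z/w^r$ and $\tilde v=v/w^r$. Then $q\varphi(\tilde v)=\varphi(s)-1$, and therefore
$$h(s)=(\varphi(s)-1)\tilde v-|\tilde v|^q=-\frac M{w^{q'}}-\tilde v=\frac c{q'w^r}-ds<\ell(s).$$
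This contradicts (3.1), so (3.11) holds. By homogeneity and continuity,
$$|dz-cy|^q-\varphi(z)(dz-cy)\le\frac cq|y|^q,\quad\forall y,z\in\mathbb R .\tag{3.12}$$

Split the measure space so that $X=X_1\oplus_qX_2$ with both summands nonzero, and choose unit vectors $e_i\in X_i$. For $0<k<1$, define $\varepsilon>0$ by $c\varepsilon^q=q(k-k^q)$, and put
$$A(x_1+x_2)=kx_1+dx_2-c\varepsilon\langle x_1,J_qe_1\rangle e_2,\qquad x_i\in X_i .\tag{3.13}$$
Integrating (3.12), we obtain for $x=x_1+x_2$
$$\langle Ax,J_qx\rangle-\|Ax\|^q\ge(k-k^q)\|x_1\|^q-\frac cq\varepsilon^q|\langle x_1,J_qe_1\rangle|^q\ge0 .$$
So $A$ is $1$-inverse-strongly accretive of order $q$.

For $x=e_1+\varepsilon s_1e_2$ we have $(I-\lambda A)x=(1-\lambda k)e_1+\varepsilon ye_2$, where $y=s_1-\lambda(ds_1-c)$. Since $|y|^q\ge qy-(q-1)$,
$$\lim_{k\to0}\frac{\|(I-\lambda A)x\|^q-\|x\|^q}{\varepsilon^q}=|y|^q-|s_1|^q-\lambda c\ge q\big(\lambda\ell(s_1)-D(s_1)\big).\tag{3.14}$$
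By (3.1), this is positive when $\lambda>\Lambda_q$. A sufficiently small $k$ gives (ii).

*Step 5.* We prove (ii) for $p\ge2$.

Choose disjointly supported $e_1,e_2$ of equal norm with $\|e_1+e_2\|=1$. A change of density identifies $X$ with $L^p(\mathbb P)\oplus_pZ$, where $\mathbb P$ is a probability measure. Under it, $e_1+e_2$ becomes the constant $\mathbf 1$, and $e_1-e_2$ becomes a function $\psi$ with values $\pm1$ and mean zero.

For $s\in\mathbb R$ put
$$K(s)=(|s|^{p-2}s-1)(s-1),\qquad L(s)=|s|^{p-2}s-1-(p-1)(s-1).$$
We have $K(s)\ge2^{2-p}|s-1|^p$. The ratio $L/K$ is bounded near $1$ and tends to $0$ at infinity. Hence $\theta|L|\le K/2$ on $\mathbb R$ for some $\theta>0$.

Set $u=\mathbf 1+\theta\psi\in X$ and $u^*=\mathbf 1-(p-1)\theta\psi\in X^*$. For a unit vector $z=z'+z''$, with $z'\in L^p(\mathbb P)$ and $z''\in Z$,
$$\langle u,Jz\rangle+\langle z,u^*\rangle=\int\big(|z'|^p+1-K(z')+\theta\psi L(z')\big)\,d\mathbb P\le2-2^{1-p}\|z-\mathbf 1\|^p .$$
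Replace $z$ by $-z$ if necessary, so that the sum on the left lies in $[0,2]$. The product of its two terms is then at most half of the sum. Consequently the operator $Mz=z-\langle z,u^*\rangle u$ satisfies
$$\langle Mz,Jz\rangle\ge2^{-p}\min_{\pm}\|z\pm\mathbf 1\|^p\quad(\|z\|=1),\qquad M\mathbf 1=-\theta\psi .\tag{3.15}$$

Given $\lambda>2/(p-1)$, fix $\chi$ with $1<\chi<\lambda(p-1)/2$, and put $A=kM+k^2\theta^2\chi I$. For small $k>0$, this operator is $1$-inverse-strongly accretive of order $2$. Otherwise there would be $k_n\downarrow0$ and unit vectors $z_n$ with
$$\frac{\langle Mz_n,Jz_n\rangle}{k_n}+\theta^2\chi<\|Mz_n+k_n\theta^2\chi z_n\|^2 .$$
The right side is bounded, so (3.15) gives $z_n\to\mathbf 1$ after changes of sign. The right side then tends to $\theta^2$, which contradicts $\chi>1$.

Finally, $(I-\lambda A)\mathbf 1=(1-\lambda k^2\theta^2\chi)\mathbf 1+\lambda k\theta\psi$. Taylor's formula gives
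$$\|(I-\lambda A)\mathbf 1\|^2=1+\lambda k^2\theta^2\big((p-1)\lambda-2\chi\big)+O(k^4),$$
which exceeds $1$ for small $k$. □

We turn to the rule (1.2). Call its data *admissible* if the following conditions hold.

- (H1) The mappings $A,A_1,A_2:C\to X$ are inverse-strongly accretive of order $q$ with constants $\nu,\nu_1,\nu_2$, and $B$ is $m$-accretive with domain contained in $C$.
- (H2) The mapping $f:C\to C$ is a $\delta$-contraction, $\delta\in(0,1)$. The mappings $F$, $S_n$ and $W_n$ are as in Sect. 2, with $\eta+\xi\ge1$.
- (H3) The set $\Omega=\bigcap_n\operatorname{Fix}(S_n)\cap\operatorname{Fix}(G)\cap(A+B)^{-1}0$ is nonempty.
- (H4) We have $\alpha_n,\beta_n,\gamma_n,\delta_n,t_n\in(0,1)$, $\sigma_n\in[0,1)$, $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\sigma_n/\alpha_n\to0$.
- (H5) The sequences $\gamma_n(1-t_n)$, $\beta_n\gamma_n$, $\delta_n(1-\delta_n)$ and $\lambda_n$ have positive lower bounds.

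All of these are assumed in [1, Theorem 3.1]. They impose no upper bound on the step sizes.

**Theorem 3.3** *Let $X$ be a real $L^p$ space with $1<p<\infty$ and $\dim X\ge2$, and let $q=\min\{p,2\}$.*

(i) *Let $C$ be a closed convex sunny nonexpansive retract of $X$, and let the data be admissible. Suppose that*
$$0<\mu_i\le\Lambda_p\nu_i^r\quad(i=1,2),\qquad\lambda_n\le\Lambda_p\nu^r\quad(n\ge0).$$
*Then, for every $x_0\in C$, rule* (1.2) *is well defined, and $\{x_n\}$ converges strongly to the unique $x^*\in\Omega$ such that $\langle(I-f)x^*,J(x^*-x)\rangle\le0$ for all $x\in\Omega$.*

(ii) *Let $i\in\{1,2\}$, $\nu_i>0$ and $\mu_i>\Lambda_p\nu_i^r$, and give the other two step sizes arbitrary positive constant values. There are admissible data, with $C=X$, all mappings bounded and linear, and $\Omega=\{0\}$, such that* (1.2) *is well defined and $\|x_n\|\to\infty$ for some $x_0$.*

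*Proof* Steps 1–3 prove (i), and Step 4 proves (ii).

*Step 1.* We show that the iterates are well defined and bounded.

Put $T_n=T_{\lambda_n}$ and $\bar\lambda=\inf_n\lambda_n$. By Theorem 3.2, the mappings $G$, $T_n$ and $T_{\bar\lambda}$ are nonexpansive. By strict convexity and Lemma 2.3, the mapping $\Gamma=(W+G+T_{\bar\lambda})/3$ has fixed point set $\Omega$. Let $x^*$ be given by Lemma 2.4.

Put $\beta_n'=\beta_n+\gamma_nt_n$ and $\gamma'_n=\gamma_n(1-t_n)$. Both sequences have positive lower bounds, and $\alpha_n+\beta_n'+\gamma_n'=1$. The first line of (1.2) is the fixed point equation of a contraction of $C$ with constant $\alpha_n\delta+\gamma_n'<1$, so it determines $y_n$. It also gives
$$\big(\beta_n'+\alpha_n(1-\delta)\big)\|y_n-x^*\|\le\beta_n'\|x_n-x^*\|+\alpha_nM_0,$$
where $M_0=\|f(x^*)-x^*\|+\|Fx^*\|\sup_n(\sigma_n/\alpha_n)$. By induction, $\|x_n-x^*\|$ and $\|y_n-x^*\|$ are at most $\max\{\|x_0-x^*\|,M_0/(1-\delta)\}$. Since $F$ is Lipschitz and $\Pi_C$ fixes $C$, it follows that
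$$y_n=\alpha_nf(y_n)+\beta_n'x_n+\gamma_n'W_nGy_n+e_n,\qquad\|e_n\|=O(\sigma_n)=o(\alpha_n).\tag{3.16}$$

*Step 2.* We derive a recursion for $a_n=\|x_n-x^*\|^2$.

Take $\omega$ from Lemma 2.1 for a sufficiently large ball, and set
$$\begin{aligned}\varepsilon_n&=\frac2{1-\delta}\Big\langle f(x^*)-x^*+\frac{e_n}{\alpha_n},J(y_n-x^*)\Big\rangle,\\ \Delta_n&=\beta_n'\gamma_n'\,\omega(\|x_n-W_nGy_n\|)+\gamma_n'\big(\|y_n-x^*\|^2-\|W_nGy_n-x^*\|^2\big).\end{aligned}$$
The sequence $\{\varepsilon_n\}$ is bounded, and both terms of $\Delta_n$ are nonnegative. Apply $\|u+v\|^2\le\|u\|^2+2\langle v,J(u+v)\rangle$ and Lemma 2.1 to (3.16). This yields
$$\big(\beta_n'+\alpha_n(1-\delta)\big)\|y_n-x^*\|^2\le\beta_n'a_n+\alpha_n(1-\delta)\varepsilon_n-\Delta_n .$$
Applying Lemma 2.1 to the second line of (1.2), we obtain
$$a_{n+1}\le(1-\theta_n)a_n+\theta_n\varepsilon_n-(1-\delta_n)\big[\Delta_n+\delta_n\,\omega(\|x_n-T_ny_n\|)\big],\tag{3.17}$$
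where
$$\theta_n=\frac{(1-\delta_n)\alpha_n(1-\delta)}{\beta_n'+\alpha_n(1-\delta)}\in(0,1),\qquad\theta_n\to0,\qquad\sum_n\theta_n=\infty .$$

*Step 3.* We verify the hypothesis of Lemma 2.5.

Take a subsequence along which $\liminf(a_{n+1}-a_n)\ge0$. All limits in this step are taken along it. By (3.17) and (H5), $\Delta_n\to0$ and $x_n-T_ny_n\to0$. Thus $x_n-W_nGy_n\to0$, and (3.16) gives $y_n-x_n\to0$. By (2.2), $y_n-T_{\bar\lambda}y_n\to0$.

Write $W_n=(1-\zeta_0)I+\zeta_0V_n$, where $V_n=S_0U_{n,1}$ is nonexpansive and fixes $x^*$. Lemma 2.1 gives
$$\zeta_0(1-\zeta_0)\,\omega(\|Gy_n-V_nGy_n\|)\le\|y_n-x^*\|^2-\|W_nGy_n-x^*\|^2\to0 .$$
Hence $W_nGy_n-Gy_n\to0$. It follows that $y_n-Gy_n\to0$ and, by Lemma 2.3, that $y_n-Wy_n\to0$. So $y_n-\Gamma y_n\to0$, and Lemma 2.4 gives $\limsup\varepsilon_n\le0$. Lemma 2.5 now proves (i).

*Step 4.* We construct the data in (ii).

Let $C=X$, and let $A_i$ be the operator from Theorem 3.2(ii) for the constant $\nu_i$ and the step $\mu_i$. Set $A_{3-i}=A=B=0$ and $f=0$. Take $F=I/2$, with $\eta=\xi=1/2$. Then $T_n=I$ and $G=I-\mu_iA_i$.

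Choose a unit vector $x$ such that $y=Gx$ has norm greater than $1$, and fix $m$ with $1<m<\|y\|$. For $\zeta\in(0,1)$ close to $1$, the vector
$$u=\frac{mx-(1-\zeta)y}\zeta$$
satisfies $\|u\|<\|y\|$. Define
$$S_0z=\frac{\langle z,Jy\rangle}{\|y\|^2}\,u,\qquad S_n=I\quad(n\ge1),\qquad\zeta_n=\zeta\quad(n\ge0).$$
Then $\|S_0\|<1$, so $\Omega=\{0\}$. Moreover, $W_n=\zeta S_0+(1-\zeta)I$, and so $W_nGx=mx$.

Choose $\gamma\in(0,1/4)$ with $\gamma\|G\|<1$, and put
$$\alpha_n=\frac1{n+2},\qquad\gamma_n=2\gamma,\qquad\beta_n=1-\alpha_n-2\gamma,\qquad t_n=\delta_n=\frac12,\qquad\sigma_n=0 .$$
These data are admissible. The implicit equation has a unique solution because $\gamma\|W_nG\|<1$. Starting from $x_0=x$, all iterates are positive multiples of $x$, and
$$x_{n+1}=\frac12\Big(1+\frac{1-\alpha_n-\gamma}{1-\gamma m}\Big)x_n .$$
The factor has a limit greater than $1$. Hence $\|x_n\|\to\infty$. □

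*Remark* 3.1 The parameters in Step 4 also satisfy conditions (i)–(v) of [1, Theorem 3.1], once $\lambda_n$ is chosen in the classical range. The comparison with that theorem in $L^p$ is therefore as follows. For $p\ge p_0$, its bound on $\mu_1,\mu_2$ cannot be improved, except by including the endpoint. For $p<p_0$, the bound can be multiplied by $\Lambda_p/\Lambda_p^0>1$ and by no larger number. By Theorem 3.1(ii), this factor exceeds $3\cdot2^{r-2}/(er)$. Steps 1–3 follow the standard subsequence method of [16], and the new ingredient is Theorem 3.2.

*Remark* 3.2 For $p<p_0$, no argument that uses inverse-strong accretivity at only one pair of points can show that $I-\lambda A$ is nonexpansive beyond the classical bound. To see this, take $c=c(s_0)$ and $d=d(s_0)$ in (3.13), and restrict $A$ to the line through $e_1+\varepsilon s_0e_2$. By (3.3), $g(s_0)=c/q$, so this restriction is $1$-inverse-strongly accretive of order $q$. Formula (3.14), with $s_0$ and $\ell_{s_0}$ in place of $s_1$ and $\ell$, shows that $I-\lambda A$ expands this line for any given $\lambda>\Lambda_q^0$ and small $k$. In Theorem 3.2(i), the retraction or resolvent discards the component of $A$ in the kernel of $P$, and the zigzags can then use a dense set of the remaining directions.

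*Remark* 3.3 For $\lambda_n$, we have proved that $\Lambda_p\nu^r$ suffices for convergence and is the exact threshold for nonexpansiveness of $T_{\lambda_n}$. We do not claim that it is necessary for convergence. The necessity for $\mu_1,\mu_2$ concerns the whole class of admissible data, and the example uses a weight $\zeta_0$ close to $1$.
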